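\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem*{conditionT}{Condition T}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon_n}

\begin{document}

\title{A Short Proof of Sure Screening for Additive Quantile Regression in Ultra-high Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward screening for additive quantile regression ranks covariates by a score computed from the residual signs of a spline fit. Li, Kong and Zerom (2023) derive its sure screening property from a uniform exponential bound for this score, using empirical process theory for the spline coefficients. We give a short proof that instead counts the residuals with the wrong sign. Its only concentration tools are Hoeffding's lemma and the bounded differences inequality. It gives the sure screening theorem under the original conditions, over the whole original range of rates and with a better exponent. The uniform bound needs a correction: we show that it is false as printed for Cauchy errors. We prove it with an explicit tail term under the original conditions, and in its printed form under a tail condition weaker than sub-exponentiality. An example shows that this condition is necessary when the design is unrestricted.
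\end{abstract}

\noindent\textbf{\textit{Keywords---}} Additive model; Feature screening; Quantile regression; Residual signs; Sample compression

\section{Introduction}\label{sec:intro}

When covariates far outnumber observations, most of them are usually discarded before a model is fitted. A covariate may matter in the tails of the response and not at its center, so it is useful to screen separately at each quantile. The basic guarantee for such a procedure is the sure screening property of \cite{fanlv2008}: with probability tending to one, no relevant covariate is lost.

Marginal quantile screening was studied by \cite{he2013}, who rank spline fits, and by \cite{wuyin2015}, whose score uses only the signs of the response centered at its quantile. Marginal scores can overlook a covariate that acts jointly with others. Forward procedures in the spirit of \cite{wang2009} address this problem; see \cite{ma2017} and \cite{honda2022} for quantile regression. For nonparametric additive models, \cite{lkz2023} proposed additive quantile forward screening (AQFS), which applies the score of Wu and Yin to the residuals of a spline fit. Their main result is a sure screening bound (their Theorem 2), which they deduce in a few lines from a uniform exponential bound for the score (their Theorem 1).

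The proof in \cite{lkz2023} is the only one we know. It first bounds the error in the spline coefficients, using a curvature estimate, a lemma on minimizers of convex processes, Bernstein's inequality, symmetrization, contraction and Massart's inequality. It then passes to the fitted function in the sup norm, from there to the residual signs, and finally to the score through $U$-statistics. However, the score depends on the fit only through the signs, and the stated conditions do not identify the coefficients.

In this paper, we count the wrong signs directly. Each wrong sign at a point whose error is not small forces the fit to lower the check loss by a definite amount. The total decrease is small, because the minimum is attained by interpolating a small subsample, and there are few such subsamples.

The ingredients are classical. Interpolating solutions go back to \cite{koenker1978}, and the subgradient we use is, up to a shift, the vector of regression rank scores of \cite{gutenbrunner1992}. The count of zero residuals is also standard; see \cite{belloni2011}. The union bound over subsamples is the sample compression argument of \cite{littlestone1986}, and \cite{attias2024} describe the compression scheme for $\ell_1$ regression. Our exponential moment bound is a form of the central condition of \cite{vanerven2015}, and the passage from loss to signs resembles the margin argument of \cite{tsybakov2004}.

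Combining these ideas gives three results. First, the sure screening theorem has an elementary proof, with no estimate of the coefficients and no empirical process theory. Second, the probability bound improves. It tends to zero throughout the admissible range of rates, whereas the original one does so only when $r_n^2n^{1-4\alpha}\to\infty$, in the notation of Section~\ref{sec:theory}. Third, we correct the uniform bound. For a nonempty baseline model, Theorem 1 of \cite{lkz2023} is false under its stated hypotheses alone. We supply the missing tail condition and show that it is necessary. Their separate result on selection by an information criterion is not considered here.

Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:example} gives the heavy-tailed example. The new proof occupies Appendices A and B. Appendix C verifies the example and is not needed for the proof.

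\section{The Screening Methodology}\label{sec:method}

The setting is that of \cite{lkz2023}. Fix $\tau\in(0,1)$, and let $(\bx_i,Y_i)$, $1\le i\le n$, be independent copies of $(\bx,Y)$, where $\bx=(X_1,\dots,X_p)^\top\in[0,1]^p$. The $\tau$th conditional quantile of $Y$ is $Q_\tau(Y|\bx)=\mu+\sum_{j=1}^pg_j(X_j)$. The set $\cS^*$ of relevant covariates, which we take to be nonempty, consists of those $j$ for which $g_j$ does not vanish identically on the support of $X_j$.

\subsection{Covariate Importance Ranking}

For a baseline model $\cS\subset\{1,\dots,p\}$, write $\bx_\cS=(X_j)_{j\in\cS}$ and $e(\cS)=Y-Q_\tau(Y|\bx_\cS)$, with sample copies $e_i(\cS)$. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. The fit $\widehat Q_\cS$ is any minimizer of $\sum_i\rho_\tau\{Y_i-h(\bx_{i,\cS})\}$ over all $h$ that are the sum of a constant and one spline in each $X_j$, $j\in\cS$. Each spline is a combination of $q_n$ B-splines of a fixed degree $\nu$, with nonrandom knots of spacing $O(1/q_n)$. Define
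\begin{align*}
d_k(t|\cS)&=E\big([\tau-I\{e(\cS)<0\}]\,I(X_k<t)\big),\\
\widehat d_k(t|\cS)&=n^{-1}\sum_{i=1}^n[\tau-I\{Y_i<\widehat Q_\cS(\bx_{i,\cS})\}]\,I(X_{ik}<t).
\end{align*}
The population and sample scores of $X_k$ are
\[
\|d_k(\cS)\|=E\,d_k^2(X_k|\cS),\qquad
\|\widehat d_k(\cS)\|=n^{-1}\sum_{i=1}^n\widehat d_k^{\,2}(X_{ik}|\cS).
\]

\subsection{The AQFS Screening Algorithm}

The algorithm starts at $\cS^{(0)}=\emptyset$. For $\ell=1,\dots,K_n$, it forms $\cS^{(\ell)}$ by adding to $\cS^{(\ell-1)}$ a new index $k$ that maximizes $\|\widehat d_k(\cS^{(\ell-1)})\|$. The sure screening theorem concerns the covariates whose score reaches a threshold $v_n$:
\[
\widehat\cA(\cS)=\{k:\|\widehat d_k(\cS)\|\ge v_n\},\qquad
\widehat\cS_{v_n}=\bigcup_{\ell=1}^{K_n}\widehat\cA(\cS^{(\ell-1)}).
\]
The original definition does not specify the quantifier on $\ell$. We read it as a union, since a covariate has population score zero once it belongs to the baseline.

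\section{Theoretical Properties}\label{sec:theory}

We consider baselines with $|\cS|\le r_n$, where $r_n\ge1$. The constants in the conditions below do not depend on $n$ or $\cS$. A statement about one fixed baseline uses the conditions only for that baseline.

\begin{condition}\label{con:smooth}
We have $Q_\tau(Y|\bx_\cS)=\mu_\cS+\sum_{j\in\cS}g_j^\cS(X_j)$, where the $m$th derivative of each $g_j^\cS$ is H\"older continuous on $[0,1]$ with exponent $c_1\in(0,1]$ and constant $L$, and $d=m+c_1>1$.
\end{condition}

\begin{condition}\label{con:density}
Given $\bx$, the response has a density $f_{Y|\bx}$. There are positive constants $f_0,f_1,\delta$ such that $f_0\le f_{Y|\bx}(y)\le f_1$ whenever $|y-Q_\tau(Y|\bx_\cS)|\le\delta$.
\end{condition}

These are Conditions 1 and 2 of \cite{lkz2023}, without the differentiability of the density. We use their range of rates,
\begin{equation}\label{eq:range}
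0<\alpha<\frac{d}{2d+1},\qquad r_n=O(n^\omega),\qquad
0\le\omega<\min\Big\{2\alpha,\ \frac{2d}{2d+1}-2\alpha\Big\}.
\end{equation}
We take $\nu\ge m$ and $q_n\asymp n^{1/(2d+1)}$, as their spline approximation requires. (They write $q_n=O(n^{1/(2d+1)})$, but their Remark 1 and their proofs use the exact order.) Put $\eps=r_n^{1/2}n^{-\alpha}$. Their Theorem 1 asserts that for each $C>0$ there are $c_2,c_3>0$ such that, for large $n$,
\begin{equation}\label{eq:original}
\begin{split}
&P\Big(\max_{1\le k\le p}\big|\|\widehat d_k(\cS)\|-\|d_k(\cS)\|\big|\ge5C\eps\Big)\\
&\qquad\le2p\exp(-c_2r_n^2n^{1-4\alpha})+4p\exp(-c_3r_nn^{1-2\alpha}).
\end{split}
\end{equation}
Section~\ref{sec:example} shows that \eqref{eq:original} needs the following condition. It holds for bounded, sub-Gaussian and sub-exponential $e(\cS)$, and we assume it only where we say so.

\begin{conditionT}
For each $\beta\in(0,1)$, $E\exp(|e(\cS)|^\beta)$ is bounded by a constant depending only on $\beta$.
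\end{conditionT}

Fix any $\gamma$ with $0<\gamma<\min\{2\alpha-\omega,\ 2d/(2d+1)-2\alpha\}$, and write
\[
\zeta_n(j)=2\exp(-c_2r_nn^{1-2\alpha-\gamma})+2j\exp(-c_3r_nn^{1-2\alpha}).
\]
For large $n$ we have $r_nn^{-2\alpha}\le n^{-\gamma}$, and hence
\begin{equation}\label{eq:compare}
\zeta_n(j)\le j\big[2\exp(-c_2r_n^2n^{1-4\alpha})+2\exp(-c_3r_nn^{1-2\alpha})\big]\qquad(j\ge1).
\end{equation}

\begin{theorem}\label{th:uniform}
Assume Conditions \ref{con:smooth}--\ref{con:density} and \eqref{eq:range}, and let $C>0$. There are positive constants $c_2,c_3,c_4$, depending only on $C,f_0,f_1,\delta$, such that for all large $n$, every $\cS$ with $|\cS|\le r_n$ and every nonempty $\cA\subset\{1,\dots,p\}$,
\[
P\Big(\max_{k\in\cA}\big|\|\widehat d_k(\cS)\|-\|d_k(\cS)\|\big|\ge5C\eps\Big)\le\zeta_n(|\cA|)+\pi_n(\cS),
\]
where
\[
\pi_n(\cS)=P\Big\{\sum_{i=1}^n\big(|e_i(\cS)|-n^\gamma\big)_+>c_4n\eps^2\Big\}.
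\]
If Condition T holds, or if $\cS=\emptyset$, the term $\pi_n(\cS)$ can be omitted, and in particular \eqref{eq:original} holds.
\end{theorem}

\noindent{\bf Remark 1}. The term $\pi_n(\cS)$ involves only the errors. By Markov's inequality, it tends to zero if $e(\cS)$ has a bounded moment of order greater than $1+2\alpha/\gamma$. The proof also shows that the term is not needed on the event that every minimizer is within $n^\gamma$ of the true quantile at all sample points.

\medskip
For sure screening we add the signal condition of \cite{lkz2023}. We impose it only outside the baseline, since $\|d_k(\cS)\|=0$ for $k\in\cS$.

\begin{condition}\label{con:signal}
There is $C_0>0$ such that $\|d_k(\cS)\|\ge2C_0\eps$ for all $k\in\cS^*\setminus\cS$.
\end{condition}

\begin{theorem}\label{th:sure}
Assume Conditions \ref{con:smooth}--\ref{con:signal} and \eqref{eq:range}, let $v_n=C_0\eps$, and take the constants of Theorem~\ref{th:uniform} for $C=C_0/5$. The following hold for all large $n$.
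\begin{itemize}
\item[(i)] We have $P(\cS^*\subset\widehat\cS_{v_n})\ge1-\zeta_n(|\cS^*|)$. In particular,
\[
P(\cS^*\subset\widehat\cS_{v_n})\ge1-|\cS^*|\big[2\exp(-c_2r_n^2n^{1-4\alpha})+2\exp(-c_3r_nn^{1-2\alpha})\big].
\]
\item[(ii)] For each $\cS$ with $|\cS|\le r_n$,
\[
P\{\cS^*\setminus\cS\subset\widehat\cA(\cS)\}\ge1-\zeta_n(|\cS^*|)-\pi_n(\cS).
\]
Under Condition T the term $\pi_n(\cS)$ can be omitted.
\end{itemize}
\end{theorem}

Part (i) is Theorem 2 of \cite{lkz2023}. It needs no tail condition because Condition~\ref{con:signal} covers the empty baseline. Part (ii) is the fixed-baseline statement that their proof addresses, and it is the one that applies to covariates with no marginal signal. The next result bounds the number of covariates that pass the threshold at a fixed baseline, as in the proof of their Theorem 3.

\begin{theorem}\label{th:size}
Assume Conditions \ref{con:smooth}--\ref{con:density} and \eqref{eq:range}, let $v_n=C_0\eps$, and take the constants of Theorem~\ref{th:uniform} for $C=C_0/10$. Suppose that $|\cS|\le r_n$ and $\sum_k\|d_k(\cS)\|=O(n^\eta)$. Then, for all large $n$,
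\[
P\big\{|\widehat\cA(\cS)|\le O(r_n^{-1/2}n^{\eta+\alpha})\big\}\ge1-\zeta_n(p)-\pi_n(\cS).
\]
The term $\pi_n(\cS)$ can be omitted if Condition T holds or $\cS=\emptyset$.
\end{theorem}

\noindent{\bf Remark 2}. The baselines chosen by a forward procedure are random, so a bound along the path must be uniform in $\cS$, as \cite{honda2022} stress. There are at most $(p+1)^{r_n}$ baselines, and $(p+1)^{r_n}\zeta_n(p)\to0$ if $\log p=o(n^{1-2\alpha-\gamma})$. For such $p$ and under Condition T, with probability tending to one, all scores are within $5C\eps$ of their population values simultaneously for all $|\cS|\le r_n$. This covers $\cS^{(\ell)}$ for every $\ell\le r_n$.

\section{Heavy-tailed Example}\label{sec:example}

Conditions \ref{con:smooth}--\ref{con:signal} allow leverage points, at which one large error can carry the fit away. This behavior of $\ell_1$ regression is well known; see \cite{he1990}. We show that it also affects the score.

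Let $\tau=1/2$, $p=2$, $r_n=1$, $\cS=\{1\}$ and
\[
Y=X_2+U,
\]
where $X_1,X_2,U$ are independent, $X_2$ is uniform on $\{0,1\}$, and $U$ has any fixed symmetric, positive, continuously differentiable density. Write the first knot interval as $[0,\nu w]$. The covariate $X_1$ takes each of the values $w,2w,\dots,\nu w$ with probability $1/n$. Its remaining mass is split equally between $0$ and $\xi=\kappa w/n$, where $\kappa>0$ is a small constant depending only on $\nu$.

The conditional median of $Y$ is $X_2$ if the baseline contains the second covariate, and $1/2$ otherwise. Hence $\cS^*=\{2\}$ and
\[
\|d_2(\cS)\|=\|d_2(\emptyset)\|=d_*:=P(0<U<1/2)^2/8>0.
\]
So Conditions \ref{con:smooth}--\ref{con:signal} hold with constants free of $n$, as does the differentiability assumed by \cite{lkz2023}.

\begin{theorem}\label{th:example}
In this example there is a constant $K$ such that, for all large $n$ and all $R\ge1$,
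\[
P\Big[\|\widehat d_2(\cS)\|\le K\big\{P(|Y|\ge R)+n^{-1/2}\big\}\Big]\ge K^{-1}P(|Y|\ge KRn).
\]
\end{theorem}

If $U$ is Cauchy, take $R=n$. Then $\|\widehat d_2(\cS)\|=O(n^{-1/2})=o(v_n)$ with probability at least a constant times $n^{-2}$. Thus, for $\alpha<1/4$, inequality \eqref{eq:original} is false, and so is Theorem~\ref{th:sure}(ii) without the term $\pi_n(\cS)$.

For general $U$, fix $R$ so large that $KP(|Y|\ge R)<d_*/2$. For large $n$, the left side of \eqref{eq:original} is then at least $K^{-1}P(|Y|\ge KRn)$. If \eqref{eq:original} holds for every admissible $\alpha$, it follows that $P(|Y|\ge KRn)=O\{\exp(-c_2n^{1-4\alpha})\}$ for arbitrarily small $\alpha>0$. This implies Condition T for $e(\cS)=Y-1/2$. In view of Theorem~\ref{th:uniform}, \emph{inequality \eqref{eq:original} holds in this example for all admissible $\alpha$ if and only if Condition T holds}.

The law of $X_1$ above depends on $n$. To obtain a single law, list independent versions of $X_1$ for all sample sizes as separate covariates, let $p$ grow with $n$, and take as baseline the version that corresponds to $n$.

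\section{Concluding Remarks}

The screening score can be controlled without estimating the quantile function, by counting the residuals with the wrong sign. The proof uses only three properties of the spline space: it is a linear space containing the constants, its dimension is small, and it approximates the true quantile uniformly. It therefore applies to any other sieve with these properties. Condition T is sharp when the design is unrestricted. We have not determined which assumptions on the design would allow it to be dropped over the whole range \eqref{eq:range}.

\section*{Appendix A: Proofs of Theorems \ref{th:uniform}--\ref{th:size}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Fix $\cS$, and write $e_i=e_i(\cS)$, $Q_i=Y_i-e_i$, $N=1+q_n|\cS|$ and $B=n^\gamma$. Let $V\subset\mathbb R^n$ be the space of values of the additive splines at the sample points. It depends only on the design $(\bx_{i,\cS})_{i\le n}$, contains the constants, and has dimension at most $N$. The vector $\widehat h$ of fitted values minimizes $L_n(h)=\sum_i\rho_\tau(Y_i-h_i)$ over $V$. Put
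\[
\psi_i=\tau-I(e_i<0),\qquad\widehat\psi_i=\tau-I(Y_i<\widehat h_i),\qquad M=\sum_{i=1}^n|\widehat\psi_i-\psi_i|,
\]
so that $M$ is the number of wrong signs.

By Jackson's theorem for splines \citep[Chapter XII]{deboor2001}, each $g_j^\cS$ in Condition~\ref{con:smooth} is within $O(q_n^{-d})$ of a spline in the sup norm, uniformly in $j$ and $\cS$. So there is $h^*\in V$, determined by the design, such that the numbers $b_i=h_i^*-Q_i$ satisfy $|b_i|\le b$ for a nonrandom $b=O(r_nq_n^{-d})$. The range \eqref{eq:range} and the choice of $\gamma$ give
\begin{equation}\label{eq:rates}
b=o(\eps),\qquad NB\log n=o(n\eps^2),\qquad\eps=o(1).
\end{equation}
Throughout, $n$ is sufficiently large, uniformly in $\cS$.

We use three lemmas. The first collects Hoeffding's lemma \citep{hoeffding1963} and the bounded differences inequality \citep{mcdiarmid1989}. The other two are proved in Appendix B.

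\begin{lemma}\label{lem:classical}
(a) If $|W|\le a$, then $\log E\exp(\lambda W)\le\lambda EW+\lambda^2a^2/2$ for $\lambda>0$.

(b) Let $Z$ be a function of $n$ independent variables that changes by at most $a$ when one of them is changed. Then $P(Z-EZ\ge x)\le\exp\{-2x^2/(na^2)\}$ for $x>0$.
\end{lemma}

Call $H\subset\{1,\dots,n\}$ \emph{elemental} if the restriction map $V\to\mathbb R^H$ is bijective. In that case let $h^H$ be the element of $V$ with $h_i^H=Y_i$ for $i\in H$. There are at most $n^N$ elemental sets, and they are determined by the design.

\begin{lemma}\label{lem:lp}
(a) For every $h\in V$,
\[
L_n(h)-L_n(\widehat h)\ge\sum_{i=1}^n|Y_i-h_i|\,I\{(Y_i-h_i)(Y_i-\widehat h_i)<0\}.
\]

(b) Almost surely, $Y_i=\widehat h_i$ for at most $N$ indices, and $|\sum_i\widehat\psi_i|\le N$.

(c) There is an elemental set $H$ with $L_n(h^H)=L_n(\widehat h)$.
\end{lemma}

\begin{lemma}\label{lem:gain}
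Let $G=L_n(h^*)-L_n(\widehat h)$, $T_n=\sum_i(|e_i|-B)_+$ and $\lambda=f_0\delta/(2B)$. If $t_n$ is a fixed positive multiple of $\eps$, then
\[
P(G>T_n+2nt_n^2)\le\exp(-\lambda nt_n^2/2).
\]
\end{lemma}

\medskip
\noindent{\bf Proof of Theorem \ref{th:uniform}}. Put $t_n=C\eps/(4f_1+5)$, $c_4=C^2/(4f_1+5)^2$ and $c_2=f_0\delta c_4/4$. Then
\[
\pi_n(\cS)=P(T_n>nt_n^2),\qquad
\theta_n:=\exp(-\lambda nt_n^2/2)=\exp(-c_2r_nn^{1-2\alpha-\gamma}).
\]

{\bf Step 1}. We count the wrong signs. Suppose that $\widehat\psi_i\ne\psi_i$, $Y_i\ne\widehat h_i$ and $|e_i|>2t_n$. Since $b\le t_n$, the number $Y_i-h_i^*=e_i-b_i$ exceeds $t_n$ in absolute value, and its sign is opposite to that of $Y_i-\widehat h_i$. Lemma~\ref{lem:lp}(a) and (b) therefore give
\begin{equation}\label{eq:count}
M\le N+\#\{i:|e_i|\le2t_n\}+G/t_n .
\end{equation}
The first term is at most $nt_n$ by \eqref{eq:rates}. The second has mean at most $4f_1nt_n$, so by Lemma~\ref{lem:classical}(b) it exceeds $(4f_1+1)nt_n$ with probability at most $\exp(-2nt_n^2)=o(\theta_n)$. By Lemma~\ref{lem:gain}, the third exceeds $3nt_n$ with probability at most $\theta_n+\pi_n(\cS)$. Hence
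\begin{equation}\label{eq:M}
P(M>Cn\eps)\le\{1+o(1)\}\theta_n+\pi_n(\cS).
\end{equation}

{\bf Step 2}. We pass to the score. Replacing each $\widehat\psi_i$ by $\psi_i$ changes $\widehat d_k(t|\cS)$ by at most $M/n$, and both versions lie in $[-1,1]$. So $\|\widehat d_k(\cS)\|$ is within $2M/n$ of
\[
D_k=n^{-3}\sum_{i,j,l}\psi_i\psi_j\,I(X_{ik}<X_{lk})\,I(X_{jk}<X_{lk}).
\]
Each summand lies in $[-1,1]$, and it has mean $\|d_k(\cS)\|$ when $i,j,l$ are distinct. At most $3n^2$ triples have a repeated index, and at most $3n^2$ contain a given index. Thus $|ED_k-\|d_k(\cS)\||\le6/n\le C\eps$, and changing one observation changes $D_k$ by at most $6/n$. Lemma~\ref{lem:classical}(b) gives
\[
P(|D_k-ED_k|\ge2C\eps)\le2\exp(-c_3n\eps^2),\qquad c_3=2C^2/9 .
\]
The probability in the theorem is therefore at most $P(M>Cn\eps)+2|\cA|\exp(-c_3n\eps^2)$. With \eqref{eq:M}, this proves the first assertion.

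{\bf Step 3}. To omit $\pi_n(\cS)$, it suffices to show that $P(M>Cn\eps)\le2\theta_n$. If $\cS=\emptyset$, then neither $\widehat h_i$ nor $Q_i$ depends on $i$, so the nonzero differences $\widehat\psi_i-\psi_i$ have a common sign. Hence $M\le1+|\sum_i\psi_i|$ by Lemma~\ref{lem:lp}(b), and Lemma~\ref{lem:classical}(b) gives $P(M>Cn\eps)\le2\exp(-C^2n\eps^2)\le2\theta_n$.

Under Condition T, take $\beta=1-\gamma/2$. The condition, applied with a larger exponent, shows that $E\exp(2|e_1|^\beta)$ is bounded. Hence
\[
E\exp\{(|e_1|-B)_+^\beta\}\le1+\exp(-B^\beta)\,E\exp(2|e_1|^\beta)\le1+1/n .
\]
Since $T_n^\beta\le\sum_i(|e_i|-B)_+^\beta$, we get $E\exp(T_n^\beta)\le3$. By Markov's inequality,
\[
\pi_n(\cS)\le3\exp\{-(nt_n^2)^\beta\}\le3\exp(-nt_n^2/B^{1/2})=o(\theta_n),
\]
and \eqref{eq:M} gives the claim. Finally, \eqref{eq:original} follows from \eqref{eq:compare}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:sure}}. By Condition~\ref{con:signal}, an index $k\in\cS^*\setminus\cS$ belongs to $\widehat\cA(\cS)$ if its sample and population scores differ by less than $C_0\eps$. So (ii) follows from Theorem~\ref{th:uniform} with $\cA=\cS^*$. Since $\widehat\cA(\emptyset)\subset\widehat\cS_{v_n}$, part (i) follows from the case $\cS=\emptyset$ and \eqref{eq:compare}. \qed

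\medskip
\noindent{\bf Proof of Theorem \ref{th:size}}. By Theorem~\ref{th:uniform}, with the stated probability all $p$ scores are within $v_n/2$ of their population values. Each $k\in\widehat\cA(\cS)$ then has $\|d_k(\cS)\|\ge v_n/2$, so $|\widehat\cA(\cS)|\le2v_n^{-1}\sum_k\|d_k(\cS)\|$. \qed

\section*{Appendix B: Proofs of Lemmas \ref{lem:lp}--\ref{lem:gain}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

In this appendix we condition on the design. The $e_i$ are then independent. Each has a distribution function $F_i$ with $F_i(0)=\tau$, and a density that lies between $f_0$ and $f_1$ on $[-\delta,\delta]$. This follows by averaging Condition~\ref{con:density} over the covariates outside $\cS$.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:lp}}. (a) By the subgradient condition at $\widehat h$, there is a vector $a\in[\tau-1,\tau]^n$ orthogonal to $V$ such that $a_i=\widehat\psi_i$ whenever $Y_i\ne\widehat h_i$. Thus $L_n(\widehat h)=\sum_ia_i(Y_i-\widehat h_i)=\sum_ia_i(Y_i-h_i)$, and
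\[
L_n(h)-L_n(\widehat h)=\sum_{i=1}^n\{\rho_\tau(Y_i-h_i)-a_i(Y_i-h_i)\}.
\]
Each term is nonnegative, and it equals $|Y_i-h_i|$ when the two residuals have opposite signs.

(b) The restriction of $V$ to any $N+1$ coordinates is a proper subspace, which the corresponding responses avoid almost surely. This gives the first claim. The second follows because $\sum_ia_i=0$.

(c) Take a minimizer $h$ for which $J=\{i:h_i=Y_i\}$ is as large as possible. Suppose that a nonzero $v\in V$ vanishes on $J$. Then $s\mapsto L_n(h+sv)$ is affine around $s=0$, hence constant, until a further residual becomes zero. This contradicts the choice of $h$. So the restriction map $V\to\mathbb R^J$ is injective, $J$ contains an elemental set $H$, and $h=h^H$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{lem:gain}}. Let $W_i(s)=\rho_\tau(e_i-b_i)-\rho_\tau(e_i-s)$. Then $|W_i(s)|\le|s-b_i|$, and
\[
EW_i(s)=\int_0^{b_i}\{F_i(u)-\tau\}\,du-\int_0^s\{F_i(u)-\tau\}\,du .
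\]
The first integral is at most $f_1b^2/2$. For $|u|\le B$ we have $|F_i(u)-\tau|\ge f_0\min(|u|,\delta)\ge2\lambda|u|$, so the second is at least $\lambda s^2$ when $|s|\le B$. Since $\lambda\le f_1/2$, Lemma~\ref{lem:classical}(a) yields
\begin{equation}\label{eq:mgf}
\log E\exp\{\lambda W_i(s)\}\le\lambda(f_1b^2/2-\lambda s^2)+\lambda^2(s^2+b^2)\le\lambda f_1b^2\qquad(|s|\le B).
\end{equation}

For an elemental set $H$, let $s_i^H$ be the point of $[-B,B]$ nearest to $h_i^H-Q_i$, and put $Z_H=\sum_{i\notin H}W_i(s_i^H)$. Given $(Y_j)_{j\in H}$, the $s_i^H$ are constants and the summands are independent. By \eqref{eq:mgf}, Markov's inequality, a union bound and \eqref{eq:rates},
\begin{equation}\label{eq:union}
P\big(\max_HZ_H>nt_n^2\big)\le n^N\exp\{-\lambda n(t_n^2-f_1b^2)\}\le\exp(-\lambda nt_n^2/2).
\end{equation}

Moving $s$ to the nearest point of $[-B,B]$ raises $\rho_\tau(e-s)$ by at most $(|e|-B)_+$. Indeed, for $s>B$ we have $\rho_\tau(e-B)\le\rho_\tau(e-s)$ if $e\le B$, and $\rho_\tau(e-B)\le e-B$ otherwise. The case $s<-B$ is symmetric. So, for the set $H$ of Lemma~\ref{lem:lp}(c),
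\[
G=\sum_{i=1}^nW_i(h_i^H-Q_i)\le T_n+\sum_{i=1}^nW_i(s_i^H)\le T_n+N(B+b)+Z_H .
\]
Since $N(B+b)\le nt_n^2$ by \eqref{eq:rates}, the lemma follows from \eqref{eq:union}. \qed

\section*{Appendix C: Proof of Theorem \ref{th:example}}

Constants here depend only on $\nu$ and the law of $U$. All values of $X_1$ lie in the first knot interval, so the fit is a least absolute deviations polynomial $\widehat g$ of degree at most $\nu$. Let $P_0,\dots,P_\nu$ be the Lagrange polynomials for the nodes $0,w,\dots,\nu w$. They are fixed polynomials in $x/w$, and $P_j$ has a simple zero at $0$ for $j\ge1$. For small $\kappa$ there is therefore $c>0$ such that
\[
0<P_0(\xi)<1,\qquad c/n\le|P_j(\xi)|<1/n\quad(1\le j\le\nu).
\]

Take $K_0=3/c$. Let $\Omega$ be the event that each of $w,\dots,\nu w$ is observed exactly once, with responses $y_1,\dots,y_\nu$ satisfying $|y_1|\ge K_0Rn$ and $|y_j|\le1$ for $j\ge2$. Then, for some $c'>0$,
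\[
P(\Omega)=\frac{n!\,(1-\nu/n)^{n-\nu}}{(n-\nu)!\,n^\nu}\,P(|Y|\le1)^{\nu-1}P(|Y|\ge K_0Rn)\ge c'P(|Y|\ge K_0Rn).
\]
On $\Omega$ we have $\widehat g(jw)=y_j$ for all $j\ge1$. Otherwise, adding a suitable small multiple $sP_j$ would reduce the absolute residual at $jw$ by $|s|$ and increase the sum of the others by at most $n|sP_j(\xi)|<|s|$. Consequently,
\[
|\widehat g(\xi)-P_0(\xi)\widehat g(0)|=\Big|\sum_{j=1}^\nu y_jP_j(\xi)\Big|\ge3R-\nu/n\ge2R,
\]
so $|\widehat g|\ge R$ at one of the points $0$ and $\xi$.

Let $\sigma_i$ be $1/2$ if $X_{i1}=0$, $-1/2$ if $X_{i1}=\xi$, and $0$ otherwise. Given $\Omega$ and the indices of the $\nu$ rare observations, the other observations are independent. For each of them, $\sigma_i$ is symmetric and independent of $(X_{i2},Y_i)$, and this pair has its original law. By Chebyshev's inequality, with conditional probability at least $1/2$ we have
\begin{gather*}
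\Big|\sum_i\sigma_i\Big|\le2\sqrt n,\qquad\Big|\sum_i\sigma_iI(X_{i2}=0)\Big|\le2\sqrt n,\\
\#\{i:\sigma_i\ne0,\ |Y_i|\ge R\}\le z:=nP(|Y|\ge R)+2\sqrt n .
\end{gather*}

Suppose that these bounds hold, and consider the two groups $\{i:X_{i1}=0\}$ and $\{i:X_{i1}=\xi\}$. In a group where $|\widehat g|\ge R$, all but at most $z$ residuals have the same sign. Choose $s\in\{-1,1\}$ so that $u_i=\widehat\psi_i-s\sigma_i$ vanishes for these residuals. By Lemma~\ref{lem:lp}(b) and $N\le\sqrt n$, the sum of all the $u_i$ is $O(z)$. Hence their sum over the other group is $O(z)$. On that group the nonzero $u_i$ have a common sign, because $\widehat\psi_i=\pm1/2$ and $s\sigma_i$ is constantly $1/2$ or constantly $-1/2$. It follows that $\sum_i|u_i|=O(z)$, and so
\[
\widehat d_2(1|\cS)=n^{-1}\sum_{i=1}^n(s\sigma_i+u_i)I(X_{i2}=0)=O(z/n).
\]
Since $\widehat d_2(0|\cS)=0$, we obtain $\|\widehat d_2(\cS)\|\le|\widehat d_2(1|\cS)|=O(z/n)$ with probability at least $P(\Omega)/2$. The theorem follows for any sufficiently large $K\ge K_0$. \qed

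\begin{thebibliography}{99}

\bibitem[Attias et al.(2024)]{attias2024}
Attias, I., Hanneke, S., Kontorovich, A. and Sadigurschi, M. (2024). Agnostic sample compression schemes for regression. {\it Proceedings of the 41st International Conference on Machine Learning}. arXiv:1810.01864.

\bibitem[Belloni and Chernozhukov(2011)]{belloni2011}
Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. {\it The Annals of Statistics}, {\bf 39}, 82--130.

\bibitem[de Boor(2001)]{deboor2001}
de Boor, C. (2001). {\it A Practical Guide to Splines}, revised edition. Springer, New York.

\bibitem[Fan and Lv(2008)]{fanlv2008}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it Journal of the Royal Statistical Society, Series B}, {\bf 70}, 849--911.

\bibitem[Gutenbrunner and Jure\v{c}kov\'a(1992)]{gutenbrunner1992}
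Gutenbrunner, C. and Jure\v{c}kov\'a, J. (1992). Regression rank scores and regression quantiles. {\it The Annals of Statistics}, {\bf 20}, 305--330.

\bibitem[He et al.(1990)]{he1990}
He, X., Jure\v{c}kov\'a, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. {\it Econometrica}, {\bf 58}, 1195--1214.

\bibitem[He et al.(2013)]{he2013}
He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. {\it The Annals of Statistics}, {\bf 41}, 342--369.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association}, {\bf 58}, 13--30.

\bibitem[Honda and Lin(2022)]{honda2022}
Honda, T. and Lin, C.-T. (2022). Forward variable selection for ultra-high dimensional quantile regression models. Discussion Paper 2021-02 (version of May 2022), Graduate School of Economics, Hitotsubashi University.

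\bibitem[Koenker and Bassett(1978)]{koenker1978}
Koenker, R. and Bassett, G. (1978). Regression quantiles. {\it Econometrica}, {\bf 46}, 33--50.

\bibitem[Li et al.(2023)]{lkz2023}
Li, D., Kong, Y. and Zerom, D. (2023). Nonparametric screening for additive quantile regression in ultra-high dimension. arXiv:2311.03769.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

\bibitem[Ma et al.(2017)]{ma2017}
Ma, S., Li, R. and Tsai, C.-L. (2017). Variable screening via quantile partial correlation. {\it Journal of the American Statistical Association}, {\bf 112}, 650--663.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In {\it Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.

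\bibitem[Tsybakov(2004)]{tsybakov2004}
Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. {\it The Annals of Statistics}, {\bf 32}, 135--166.

\bibitem[van Erven et al.(2015)]{vanerven2015}
van Erven, T., Gr\"unwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. {\it Journal of Machine Learning Research}, {\bf 16}, 1793--1861.

\bibitem[Wang(2009)]{wang2009}
Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. {\it Journal of the American Statistical Association}, {\bf 104}, 1512--1524.

\bibitem[Wu and Yin(2015)]{wuyin2015}
Wu, Y. and Yin, G. (2015). Conditional quantile screening in ultrahigh-dimensional heterogeneous data. {\it Biometrika}, {\bf 102}, 65--76.

\end{thebibliography}
\end{document}
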